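# Runaway opinions under transmission and reaction delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Hegselmann–Krause model with a reaction delay $\sigma$, a transmission delay $\kappa$ and an influence function $0<\psi\le1$. Although all interactions are attractive, the diameter of the opinions can grow linearly in time. For every $\sigma>1/e$, every $\kappa>0$ and all large populations, we construct such a solution on the line, with a smooth, rapidly decaying, nonmonotone $\psi$. This range of delays is exact: if $\psi$ vanishes at infinity and either $\sigma\le1/e$ or $\kappa=0$, all solutions are bounded. With nonincreasing $\psi$ we obtain linear growth for every $\sigma>1/2$, provided $\kappa$ and the population are large. Finally, for $\psi(s)=(1+s)^{-\alpha}$ with $\alpha>0$ and at least three agents, the diameter is bounded for all delays and all data if and only if $\alpha\le1$.

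## 1 Introduction and main results

Let $N\ge2$ agents hold opinions $x_i(t)\in\mathbb R^d$, $i\in[N]:=\{1,\dots,N\}$. Information needs the time $\kappa\ge0$ to travel between two agents, and the recipient needs the time $\sigma\ge0$ to act on it. With $\tau:=\sigma+\kappa$, Continelli, Haskovec and Pignotti [1] proposed the following version of the Hegselmann–Krause model [9]:

$$
\dot x_i(t)=\sum_{j\ne i}a_{ij}(t)\big(x_j(t-\tau)-x_i(t-\sigma)\big),\qquad a_{ij}(t):=\frac{\psi(|x_j(t-\tau)-x_i(t-\sigma)|)}{N-1}. \tag{1.1}
$$

Continuous initial data are prescribed on $[-\tau,0]$. We call $\psi$ *admissible* if it is continuous on $[0,\infty)$ and $0<\psi\le1$. Monotonicity is assumed only where stated. We write

$$
f(y):=\psi(|y|)\,y,\qquad d_x(t):=\max_{i,j}|x_i(t)-x_j(t)|.
$$

Theorem 1.1 of [1] gives consensus, $d_x(t)\to0$, under a smallness condition on $\tau$. That condition depends on the initial datum and never admits values above approximately $0.157$. The theorem is stated for nonincreasing $\psi$ and extended, in a remark, to all admissible $\psi$. Its authors name two obstacles: the mean is not conserved, and no a priori bound on the opinions is available. We show that no such bound exists in general, and we determine the delays for which it fails.

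**Definition 1.1.** A solution of (1.1) is a *runaway* if $\liminf_{t\to\infty}d_x(t)/t>0$.

Our examples live on the line, hence in every dimension.

**Theorem 1.1.** *Let $\sigma>1/e$ and $\tau>\sigma$. For every sufficiently large $N$ there is a smooth admissible $\psi$, with Gaussian decay at infinity, for which (1.1) has a runaway with $d=1$.*

The function $\psi$ constructed here is not monotone. The next result shows that neither restriction on the delays can be relaxed.

**Theorem 1.2.** *Let $N\ge2$, $d\ge1$, $0\le\sigma\le\tau$, and let $\psi$ be admissible.*

*(a) If $\sigma\le1/e$, then all opinions converge to a common limit.*

*(b) If $\sigma=\tau$ and $\psi(s)\to0$ as $s\to\infty$, then every solution is bounded.*

*(c) If $\psi$ is nonincreasing, $\psi(s)\to0$, and $s\psi(s)$ is nondecreasing, then $d_x$ is bounded along every solution.*

Thus, among admissible influence functions vanishing at infinity, all solutions are bounded for all $N$ **exactly when $\sigma\le1/e$ or $\kappa=0$**. Moreover, for admissible $\psi$, the smallness condition of [1] for consensus can be replaced by $\tau\le1/e$, and by no condition $\tau\le\tau_*$ with $\tau_*>1/e$. This is already so on the line.

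The linear model does not reveal this threshold. For $\psi\equiv1$ the differences $u=x_i-x_k$ solve $\dot u=-u(t-\sigma)-u(t-\tau)/(N-1)$. They decay for every $\tau$ if $\sigma<\pi/2$ and $N$ is large, because $|\lambda+e^{-\lambda\sigma}|$ is then bounded below on $\operatorname{Re}\lambda\ge0$.

Runaways also occur for nonincreasing $\psi$. We obtain them down to $\sigma=1/2$, the value singled out by the linear two-agent analysis in [1, Section 2].

**Theorem 1.3.** *Let $N\ge3$ and $\frac{N-2}{N-1}\,\sigma>\frac12$. For every sufficiently large $\tau$ there is a nonincreasing, exponentially decaying, admissible $\psi\in C^1$ for which (1.1) has a runaway with $d=1$.*

The influence function may also be prescribed, if we are free to choose the delays.

**Theorem 1.4.** *Let $\psi\in C^1([0,\infty))$ be admissible with $\psi'(0)<0$, and let $d=1$.*

*(a) For every $N\ge2$ there are delays $0<\sigma<\tau$ and a solution with $x_1(t)=\dots=x_N(t)\to+\infty$.*

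*(b) If $s\psi(s)\to0$ as $s\to\infty$, then for every $N\ge3$ there are delays $0<\sigma<\tau$ for which (1.1) has a runaway.*

Together with Theorem 1.2(c), this settles the boundedness of the diameter for the power laws considered in [1].

**Corollary 1.5.** *Let $\psi(s)=(1+s)^{-\alpha}$ with $\alpha>0$, and let $N\ge3$. The diameter is bounded for all delays and all initial data if and only if $\alpha\le1$.*

For nonincreasing $\psi$ we do not decide whether runaways exist when $1/e<\sigma\le1/2$, or when $\kappa$ is small. We make no claim that our runaways are stable, and we do not treat the second-order model of [1].

For $\sigma=0$ the opinions stay in the convex hull of the initial datum, and consensus holds for every $\tau$; see [6, 2], and [12] for flocking. For $\sigma=\tau$ the weights are symmetric and the mean is conserved; see [7, 8] for convergence under small delays. For linear networks with fixed weights, Tian and Liu [13] obtained consensus conditions that restrict only the reaction delays. Motion induced by delay has been reported in physics, with repulsive self-feedback [11] and as rotation under retarded attraction [14]. We know of no earlier runaway for (1.1).

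Several of our tools are classical. The constant $1/e$ is the oscillation threshold of $\dot u=-u(t-\sigma)$, and Theorem 1.2(a) is an application of the usual nonoscillation argument [4]. Tying the period of a solution to the delays goes back to Kaplan and Yorke [10]. Producing a drift by mixing two harmonics is familiar from ratchets [3].

Section 2 reduces the existence of a runaway to that of a self-propelled group of $N-1$ agents. Theorem 1.1 is proved in Section 3, Theorem 1.2 in Section 4, and Theorems 1.3 and 1.4 in Section 5. The appendix contains a shadowing lemma.

## 2 Toy model: a self-propelled group

Let $d=1$ and $\sigma>0$, and abbreviate $x^\sigma(t):=x(t-\sigma)$, $x^\tau(t):=x(t-\tau)$. Deleting all interactions with agent $N$ leaves

$$
\dot x_i=\frac1{N-1}\sum_{j\in[N-1]\setminus\{i\}}f(x_j^\tau-x_i^\sigma),\qquad i\in[N-1]. \tag{2.1}
$$

A *glider* is a solution with $x_i(t+P)=x_i(t)+J$ for all $i$ and $t$, where $P>0$ and $J\ne0$. Since $f$ is odd, we may assume $J>0$.

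If all components coincide, (2.1) becomes

$$
\dot x=F(x^\tau-x^\sigma),\qquad F:=gf,\qquad g:=\tfrac{N-2}{N-1}. \tag{2.2}
$$

Synchronized solutions of (1.1) itself satisfy (2.2) with $g=1$. In terms of $y:=x^\tau-x^\sigma$, equation (2.2) reads

$$
y(t)=-\int_\sigma^\tau F(y(t-u))\,du. \tag{2.3}
$$

Denote the average over a period by $\langle\cdot\rangle$. A periodic solution of (2.3) gives a solution of (2.2) with mean velocity $c=\langle F(y)\rangle$, and

$$
\langle y\rangle=-\kappa c. \tag{2.4}
$$

It is a glider if $c\ne0$.

Modulo translations, a synchronized glider $\bar x$ is a periodic orbit of (2.2) in $C([-\tau,0])/\mathbb R$. We call it *hyperbolic* if $1$ is an algebraically simple Floquet multiplier and no other multiplier lies on the unit circle.

**Lemma 2.1.** *Let $f\in C^1(\mathbb R)$, and let (2.1) have a glider. Assume that*

*(i) $|f(s)|\le Ce^{-|s|}$, or*

*(ii) $f(s)\to0$ as $|s|\to\infty$, and the glider is synchronized and hyperbolic.*

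*Then (1.1) has a runaway.*

In the runaway, the group travels away and leaves agent $N$ behind. The proof is in Appendix A.

## 3 Runaway for $\sigma>1/e$

Fix $\sigma>1/e$ and $\kappa>0$. Our glider consists of a *crowd* of $n$ agents at $X$, one *scout* at $z$, and an *anchor* of $m$ agents at $Z$, far behind. Thus $N=n+m+2$. With $h:=\frac n{N-1}f$, system (2.1) becomes

$$
\begin{aligned}
\dot X&=\tfrac1nh(z^\tau-X^\sigma)+\tfrac mnh(Z^\tau-X^\sigma)+\tfrac{n-1}nh(X^\tau-X^\sigma),\\
\dot z&=h(X^\tau-z^\sigma)+\tfrac mnh(Z^\tau-z^\sigma),\\
\dot Z&=\tfrac1nh(z^\tau-Z^\sigma)+h(X^\tau-Z^\sigma)+\tfrac{m-1}nh(Z^\tau-Z^\sigma).
\end{aligned}\tag{3.1}
$$

The scout starts ahead of the crowd and tows it forward. This uses $\kappa>0$, which lets the two parties see different distances. The anchor then pulls the scout behind the crowd. Finally the scout runs toward the crowd and overshoots it, which uses $\sigma>1/e$.

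### 3.1 Auxiliary results

Choose $a\in(0,1)$ with $1/e<a\sigma<1$. Let $\phi$ solve

$$
\dot\phi(t)=-a\phi(t-\sigma),\qquad \phi=1\ \text{ on }[-\sigma,0].
$$

Since $a\sigma>1/e$, every solution of this equation has zeros [4, Chapter 2]. The first zero $t_0$ of $\phi$ exceeds $\sigma$, and $\phi$ decreases strictly on $[0,t_0+\sigma]$. Fix $t_1\in(t_0,t_0+\sigma)$ so close to $t_0$ that

$$
r:=-\phi(t_1),\qquad \rho:=\phi(t_1-\sigma)\qquad\text{satisfy}\qquad 0<r<\rho<1.
$$

Choose an integer $k$ with $p:=\sigma/k\le\kappa$, and set

$$
b:=\frac r{10},\qquad J:=\frac{bp}{4\kappa}\le\frac b4,\qquad \Theta:=[J/2,2J].
$$

Fix an integer $m$ with $mJ\ge6$, and put $R:=2mJ+1$.

The remaining parameters are a small speed $\gamma>0$, an integer $n\ge\gamma^{-2}$, and $\theta\in\Theta$. In this section $o(1)$ and $O(\cdot)$ refer to $\gamma\to0$, uniformly in $n$ and $\theta$.

The first lemma says that the scout can move the crowd by an amount of order one, however large the crowd is.

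**Lemma 3.1.** *For small $\gamma$ there is a continuous $h_0:\mathbb R\to(0,\gamma]$, equal to $\gamma$ outside $[5b,\frac{15}2b]$, with the following property. The solution of*

$$
\dot z=-h_0(z^\sigma-X^\tau),\qquad n\dot X=h_0(z^\tau-X^\sigma), \tag{3.2}
$$

*with $X(t)=\gamma t/n$ and $z(t)=8b-\gamma t$ for $t\le0$, reaches $z(s_0)=4b$ at some time $s_0$. Moreover, $X(s_0)=J+o(1)$ and $\dot z=-\gamma$ on $[s_0,\infty)$.*

*Proof.* We prescribe the motion of the scout and read off $h_0$. Put

$$
\ell:=\frac{4\kappa}n,\qquad t_*:=\frac b\gamma,\qquad Q:=\Big\lfloor\frac b{\gamma\ell}\Big\rfloor,\qquad \varepsilon:=\frac{\gamma\ell}{2n}.
$$

Let $H_j:=[t_*+jp-\ell,\ t_*+jp]$ for $j\in\mathbb Z$. For $0\le j<Q$, let $I_j$ be the open interval between $H_j$ and $H_{j+1}$. Choose a continuous $u:\mathbb R\to(0,\gamma]$ that equals $\gamma$ outside $\bigcup I_j$ and has integral at most $\varepsilon$ over $\bigcup I_j$. Set

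$$
z(t):=8b-\int_0^tu.
$$

Then $z(t_*)=7b$ and $z(t_*+Qp)=6b+o(1)$. Hence $s_0=t_*+Qp+(2b+o(1))/\gamma$.

The distances seen by the scout and by the crowd are $A(t-\sigma)$ and $B(t-\tau)$ respectively, where

$$
A(s):=z(s)-X(s-\kappa),\qquad B(s):=z(s)-X(s+\kappa).
$$

If $X$ is increasing, then $A$ is strictly decreasing and $A(s+2\kappa)<B(s)<A(s)$. So there is a unique $s^*\in(s,s+2\kappa)$ with $A(s^*)=B(s)$. It depends continuously on $s$, and only on the values of $X$ up to time $s+\kappa$. Since $s+\tau=(s+\kappa)+\sigma$, we can define $X$ by the method of steps through

$$
n\dot X(s+\tau)=u(s^*+\sigma).
$$

This agrees with $X=\gamma t/n$ for $t\le0$, and it gives $0<\dot X\le\gamma/n$. Now define $h_0(A(s)):=u(s+\sigma)$ for $s\in\mathbb R$. Then (3.2) holds.

The speed bound gives $X(s_0)\le\gamma s_0/n\le J+o(1)$. If $h_0(A(s))\ne\gamma$, then $s+\sigma\in[t_*,t_*+Qp]$. In that case

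$$
6b-J-o(1)\le A(s)\le7b+o(1),
$$

so $h_0=\gamma$ outside $[5b,\frac{15}2b]$.

It remains to bound $X(s_0)$ from below. We use two facts:

$$
X(s+\kappa)-X(s-\kappa)\le\frac{\gamma\ell}2,\qquad\qquad s^*\in\bigcup_jH_j\ \Longrightarrow\ \dot X(s+\tau)=\frac\gamma n. \tag{3.3}
$$

The second holds because $H_j+\sigma=H_{j+k}$.

Let $s$ lie in the first half of some $H_j$. Then

$$
A(s+\ell/2)\le z(s)-\gamma\ell/2-X(s-\kappa)\le B(s),
$$

so $s^*\in H_j$. By (3.3), $X$ therefore gains at least $\frac\ell2\cdot\frac\gamma n=\varepsilon$ on every interval of length $p$.

Now let $s\in I_j$, and write $H_{j+1}=[q,q+\ell]$. The interval $[q-\kappa,s+\kappa]$ has length at least $2\kappa-p\ge p$. Hence

$$
A(q)-B(s)=z(q)-z(s)+X(s+\kappa)-X(q-\kappa)\ge-\varepsilon+\varepsilon=0.
$$

Also $A(q+\ell)\le z(s)-\gamma\ell-X(s-\kappa)\le B(s)$. Thus $s^*\in H_{j+1}$, and $\dot X(s+\tau)=\gamma/n$. Summing over the intervals $I_j$ gives

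$$
X(s_0)\ge Q(p-\ell)\gamma/n=J-o(1).\qquad\square
$$

### 3.2 One cycle of the motion

We define an odd continuous function $h=h_\theta$. On $[0,R+1]$ let

$$
h_\theta(s):=\begin{cases}0,&0\le s\le b,\\ h_0(s),&2b\le s\le\rho,\\ as,&\rho+\gamma^2\le s\le1,\\ \gamma,&1+\gamma^2\le s\le R,\\ 0,&s=R+1,\end{cases}
$$

with linear interpolation in the gaps. Fix a continuous $\chi\ge0$, supported in $[0,1]$, with $\int\chi=1$. For $s\ge R+1$ let

$$
h_\theta(s):=\frac{n\theta}\gamma\,\chi\Big(\frac{L+4b-s}{\gamma^2}\Big).
$$

We call this part the *bump*. We take $L\ge2R+3$ so large that $0\le h_\theta(s)\le as$ for all $s\ge0$ and all $\theta\in\Theta$.

Let $\varphi^0$ be the initial datum $(X,z,Z)=(\gamma t/n,\ 8b-\gamma t,\ -L)$ on $[-\tau,0]$.

**Lemma 3.2.** *For small $\gamma$, the solution of (3.1) with $h=h_\theta$ and datum $\varphi^0$ has the following properties at a time $P_\theta$ that depends continuously on $\theta$:*

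$$
z-X=8b,\qquad X=J+o(1),\qquad Z=-L+\theta+o(1).
$$

*Furthermore, $(\dot X,\dot z,\dot Z)=(\gamma/n,-\gamma,0)$ on $[P_\theta-\tau-1,P_\theta+1]$.*

*Proof.* We solve the system

$$
n\dot X=h(z^\tau-X^\sigma),\qquad \dot z=-h(z^\sigma-X^\tau)-\tfrac mnh(z^\sigma-Z^\tau),\qquad n\dot Z=h(z^\tau-Z^\sigma).
$$

We shall find that $-o(1)\le X\le J+o(1)$ and $0\le Z+L\le\theta+o(1)$. The omitted terms of (3.1) then have arguments of modulus in $[0,b]\cup[L-b,L+b]$, where $h=0$. So the solution also solves (3.1).

Throughout, the scout–crowd distances stay below $R$, which gives $|\dot X|\le1/n\le\gamma^2$. The scout and the anchor interact only through the bump.

*Step 1: towing.* Up to time $s_0+\sigma$ the bump is not seen, and the scout–crowd distances lie in $[2b,\rho]$. Hence $Z=-L$, and $(X,z)$ is the solution from Lemma 3.1. The remaining steps will take a total time $O(1/\gamma)$, so $X=J+o(1)$ from now on.

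*Step 2: the scout is pulled back.* During $[s_0,s_0+\gamma]$ the scout crosses $[4b-\gamma^2,4b]$ at speed $\gamma$. The scout responds during $s_0+\sigma+[0,\gamma]$, and the anchor during $s_0+\tau+[0,\gamma]$. Since $\gamma<\sigma$, both responses involve only times at which $Z=-L$. Integrating the bump, we find that it displaces the scout by exactly $-m\theta$ and the anchor by exactly $\theta$. Afterwards the scout–anchor distances lie below the support of the bump.

The other force on the scout equals $-\gamma$ up to time $s_0+2\sigma$. It is bounded by $1$ during the following interval of length $\gamma$. Put $w(t):=X(t-\kappa)-z(t)$. On $[s_0+\sigma+\gamma,\ s_0+2\sigma+\gamma]$ we then have

$$
w=m\theta+J-4b+o(1)\in\big(\tfrac52,R\big).
$$

From then on $\dot z=\gamma$, until the first time $s_1$ with $w(s_1-\sigma)=1+\gamma^2$. This takes a time between $1/\gamma$ and $O(1/\gamma)$. In particular, at time $s_1$ the anchor has been resting at $-L+\theta$ for longer than $\tau$.

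*Step 3: the overshoot.* As long as the scout does not see the bump,

$$
\dot w(t)=-h(w(t-\sigma))+O(\gamma^2).
$$

On $[s_1-\sigma,s_1]$ we have $\dot w=-\gamma+O(\gamma^2)$. Thus $w=1+O(\gamma)$ there, and $w\le1$ except during a time $O(\gamma)$. The method of steps gives

$$
w(s_1+t)=\phi(t)+o(1)\qquad\text{uniformly for }-\sigma\le t\le t_1. \tag{3.4}
$$

Indeed, $\phi$ is strictly decreasing on $[0,t_1]$ and $\phi(t_1-\sigma)=\rho$. So for $0\le t\le t_1$ the delayed argument lies in $[\rho+\gamma^2,1]$, where $h(s)=as$, except during a time $o(1)$. The bump is not yet seen, since $z^\sigma\le J-\rho+o(1)$.

For $t_1\le t\le t_1+\sigma$, (3.4) places the delayed argument in $[-\rho,\rho]$, except during a time $o(1)$. There $|h|\le\gamma$. So the crowd displaces the scout by only $o(1)$ on this interval.

The scout crosses the bump once more, when $z=4b+\theta+O(\gamma^2)$. At that moment $-w\in[3b,5b]$. By (3.4), this happens at $s_1+t$ with $t$ in a compact subinterval of $(t_0,t_1)$, where $\dot z\ge a\rho$. The crossing therefore lasts $O(\gamma^2)$, and both parties see it with the anchor at rest. They respond after time $s_1+t_1$, with velocities $O(1/\gamma)$, and are displaced by $O(\gamma)$. Consequently,

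$$
w=-r+o(1)=-10b+o(1)\quad\text{on }[s_1+t_1,\ s_1+t_1+\sigma],
$$

and the scout–anchor distances now lie above the support of the bump.

*Step 4: the return.* We have $h=\gamma$ on $[\frac{15}2b,\rho]$. Therefore $\dot z=-\gamma$ after time $s_1+t_1+\sigma$, and $(\dot X,\dot Z)=(\gamma/n,0)$ after time $s_1+t_1+\tau$. These velocities persist as long as the scout–crowd distances stay in that interval.

After a further time $(2b+o(1))/\gamma$, the difference $z-X$ decreases through $8b$. Call this time $P_\theta$. It is the second time after $s_0$ at which $z-X=8b$. Both crossings are transversal, so $P_\theta$ is continuous in $\theta$. $\square$

### 3.3 Proof of Theorem 1.1

Fix $\gamma$ so small that Lemma 3.2 holds with all errors below $J/8$. Let $N$ be any integer such that $n:=N-m-2$ satisfies $n\ge\gamma^{-2}$ and $n>a(N-1)$. The function

$$
\psi_\theta(s):=\frac{N-1}n\,\frac{h_\theta(s)}s
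$$

is continuous, compactly supported in $(0,\infty)$, and takes values in $[0,1)$. Mollify it at scale $\epsilon$ and add $\epsilon e^{-s^2}$. For small $\epsilon>0$ this gives a smooth admissible function $\psi_{\theta,\epsilon}$. The corresponding forces converge to $h_\theta$ uniformly as $\epsilon\to0$.

Let

$$
\mathcal B:=\{\varphi\in C([-\tau,0],\mathbb R^3):\ \varphi(0)=\varphi^0(0),\ \|\varphi-\varphi^0\|_\infty\le\delta\}.
$$

If $\epsilon=0$ and $\delta$ is small, then for $0\le t\le\tau$ all arguments in (3.1) lie in intervals on which $h_\theta$ is constant. So every $\varphi\in\mathcal B$ produces, for $t\ge0$, the solution of Lemma 3.2. By the method of steps, the solutions $\mathbf x=(X,z,Z)$ for $\epsilon>0$ converge to it as $\epsilon\to0$. The convergence is uniform on bounded time intervals and in $(\varphi,\theta)\in\mathcal B\times\Theta$.

Given $(\varphi,\theta,s)\in\mathcal B\times\Theta\times[-1,1]$, put $P:=P_\theta+s$ and define

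$$
\begin{aligned}
\tilde\varphi&:=\mathbf x(P+\cdot)-\mathbf x(P)+\varphi^0(0),\\
\tilde\theta&:=\pi_\Theta\big(\theta+X(P)-Z(P)-L\big),\\
\tilde s&:=\pi_{[-1,1]}\big(s+z(P)-X(P)-8b\big),
\end{aligned}
$$

where $\pi$ denotes the nearest-point projection onto an interval. For $\epsilon=0$ we have $\tilde\varphi=\varphi^0$. For small $\epsilon>0$ we therefore obtain a continuous compact self-map of $\mathcal B\times\Theta\times[-1,1]$. By Schauder's theorem it has a fixed point.

By Lemma 3.2, the quantity $X(P)-Z(P)-L$ is positive at $\theta=J/2$ and negative at $\theta=2J$. Likewise, $z(P)-X(P)-8b$ is positive at $s=-1$ and negative at $s=1$. So $\theta$ and $s$ are interior at the fixed point, and both quantities vanish there. It follows that

$$
\mathbf x(P+t)=\varphi(t)+X(P)\,(1,1,1)\quad\text{for }t\in[-\tau,0],\qquad X(P)>0.
$$

By uniqueness and translation invariance, $\mathbf x$ is a glider. Lemma 2.1(i) completes the proof. $\square$

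## 4 A priori bounds: proof of Theorem 1.2

In parts (a) and (b) we fix a unit vector $\nu$ and put $\xi_i:=x_i\cdot\nu$. These scalars solve (1.1) with the same weights $a_{ij}(t)$.

**(a)** For $t>\tau$ let

$$
M(t):=\max_i\ \max_{s\in[t-\tau,t]}\ \max\{\xi_i(s),\ \xi_i(s)+\dot\xi_i(s)/e\}.
$$

For a constant $M'$ put $u_i:=M'-\xi_i$. Suppose that $u_i\ge0$ and $\dot u_i+eu_i\ge0$ on $[t-\sigma,t]$. Then $u_i(t-\sigma)\le e^{e\sigma}u_i(t)\le eu_i(t)$. Since $\sum_ja_{ij}\le1$, this gives

$$
\dot u_i(t)+eu_i(t)\ge\sum_{j\ne i}a_{ij}(t)\,u_j(t-\tau). \tag{4.1}
$$

Take $M'>M(t_0)$. Up to the first time $t>t_0$ at which some $\dot u_i+eu_i$ vanishes, all $u_j$ remain positive. At that time (4.1) would give a contradiction. Hence $M$ is nonincreasing. Since $\nu$ is arbitrary, the solution is bounded, and $M(t)$ has a finite limit $M_\infty$.

Every sequence of time translates, with shifts tending to infinity, has a subsequence converging in $C^1_{\rm loc}$ to an entire solution. For this solution $M\equiv M_\infty$, so (4.1) holds at all times with $M'=M_\infty$.

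Suppose that some $u_j(t_0)>0$. Then $u_j$ stays positive after $t_0$. By (4.1), all $u_i$ are positive after $t_0+\tau$, and all $\dot u_i+eu_i$ are positive after $t_0+2\tau$. This contradicts $M\equiv M_\infty$. Thus all $u_j$ vanish, and $\xi_i(t)\to M_\infty$ for every $i$.

**(b)** Fix $T>\sigma$, and put

$$
D:=\max_{[-\sigma,T]}d_x,\qquad V:=\max_{s\le D}s\psi(s),\qquad M:=\max_i\xi_i(\sigma).
$$

All speeds on $[0,T]$ are at most $V$. For $t\in[\sigma,T]$ consider

$$
W(t):=\max_{I\subset[N]}\Big[\sum_{i\in I}(\xi_i(t)-M)-\sigma V\,|I|\,(N-|I|)\Big].
$$

Let $I$ be a maximizer, and let $i\in I$, $j\notin I$. Comparing $I$ with $I\setminus\{i\}$ and with $I\cup\{j\}$ gives $\xi_i(t)-\xi_j(t)\ge2\sigma V$. Hence $\xi_i(t-\sigma)\ge\xi_j(t-\sigma)$. The weights are symmetric because $\sigma=\tau$, so

$$
\sum_{i\in I}\dot\xi_i(t)=\sum_{i\in I,\ j\notin I}a_{ij}(t)\big(\xi_j(t-\sigma)-\xi_i(t-\sigma)\big)\le0.
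$$

Therefore $W(t)\le W(\sigma)=0$. Taking singletons for $I$, we obtain

$$
\xi_i(t)\le M+(N-1)\sigma V. \tag{4.2}
$$

This holds for every $\nu$, so $D\le\max_{[-\sigma,\sigma]}d_x+2(N-1)\sigma V$. Since $\psi\to0$, we have $V=o(D)$ as $D\to\infty$. Thus $D$ is bounded independently of $T$, and (4.2) then bounds the solution.

**(c)** Suppose that $d_x$ is unbounded. For large $R$, let $t$ be the first time with $d_x(t)=R$. Choose $u=x_i-x_k$ with $|u(t)|=R$; then $u(t)\cdot\dot u(t)\ge0$.

Put $y_{ij}:=x_j^\tau-x_i^\sigma$, and let $D$ be the maximum of all $|y_{ij}|$ on $[0,t]$. Speeds are at most $D\psi(D)$, so $D\le C+R+\kappa D\psi(D)$ with $C$ independent of $R$. For large $R$ this forces $D\le2R$. All speeds on $[0,t]$ are therefore at most $V:=2R\psi(2R)=o(R)$.

The map $f$ is monotone, being the gradient of a convex function. Since $y_{ij}-y_{kj}=-u^\sigma$, we have

$$
u^\sigma\cdot\big(f(y_{ij})-f(y_{kj})\big)\le0\qquad\text{for }j\ne i,k.
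$$

At time $t$, each of $u^\sigma$, $-y_{ik}$ and $y_{ki}$ equals $u+o(R)$. Hence $u^\sigma\cdot(f(y_{ik})-f(y_{ki}))\le-R^2\psi(2R)$. Consequently,

$$
u\cdot\dot u\le4\sigma V^2+u^\sigma\cdot\dot u\le R^2\psi(2R)\Big(16\sigma\psi(2R)-\frac1{N-1}\Big).
$$

This is negative for large $R$, a contradiction. $\square$

## 5 Runaway for nonincreasing influence functions

### 5.1 Proof of Theorem 1.3

We construct a periodic solution of (2.3) for a $\psi$ that is constant up to a steep drop. In each period, exactly one peak of $|y|$ reaches the drop.

Rescale time by $\sigma$. The delays become $1$ and $T-1$, where $T:=(\tau+\sigma)/\sigma$, and $F$ becomes $\sigma gf$. Write $\sigma g\psi(0)=\lambda/2$. Since $\sigma g>1/2$, every $\lambda$ close enough to $1$ gives $\psi(0)\le1$.

We seek a $T$-periodic even function $y$, and a nonincreasing $\psi$, such that

$$
F(y(t))=\tfrac\lambda2\big(y(t)-\beta(t)\big),\qquad \beta(t):=\frac{15}{16\ell}\Big(1-\frac{t^2}{\ell^2}\Big)_+^2\quad\text{for }|t|\le T/2. \tag{5.1}
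$$

Here $\ell$ is small, and $\beta$ has unit mass per period. With $v:=y-\beta$, equation (2.3) becomes linear:

$$
y(t)=\frac\lambda2\Big(\int_{t-1}^{t+1}v-\int_0^Tv\Big). \tag{5.2}
$$

The mean velocity $c=\frac\lambda2\langle v\rangle$ is nonzero. Indeed, if $c=0$, then (2.4) would give $\langle y\rangle=0$ and hence $\langle\beta\rangle=0$.

*Step 1: solving the linear equation.* Put

$$
\Xi:=\tfrac{2\pi}T\mathbb Z,\qquad S(\xi):=\frac{\sin\xi}\xi,\qquad K:=\lambda S.
$$

Choose $\Omega\in\Xi\cap(0,1]$, and let $\lambda_0:=1/S(\Omega)$. At $\lambda=\lambda_0$, the only real zeros of $K-1$ are $\pm\Omega$. We let $\lambda\downarrow\lambda_0$ with $\ell:=(\lambda-\lambda_0)^{2/3}$.

For $\xi\in\Xi\setminus\{0\}$, the Fourier coefficient of $y$ is that of $\beta$ multiplied by

$$
\frac K{K-1}=-K+\frac{K^2}{K-1}.
$$

For $\xi=0$ the factor lies in $(0,1)$. Therefore

$$
y(t)=A\cos\Omega t-\frac\lambda2\int_{t-1}^{t+1}\beta+\eta_0(t)+o(1) \tag{5.3}
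$$

uniformly in $t$. Here $A>0$ is of order $\ell^{-3/2}$, and

$$
\eta_0(t):=c_T+\frac1T\sum_{\xi\in\Xi\setminus\{\pm\Omega\}}\frac{K(\xi)^2}{K(\xi)-1}\,e^{i\xi t}\quad\text{at }\lambda=\lambda_0.
$$

The constant $c_T=O(\Omega^{-2}T^{-1})$ corrects the term $\xi=0$.

*Step 2: the peak at $t=0$ is the highest.* We claim that, for a small $\Omega_*>0$, all large $T$, and $\Omega\in\Xi\cap[\Omega_*,2\Omega_*]$,

$$
\eta_0(0)-\frac{\lambda_0}2>(-1)^l\,\eta_0(l\pi/\Omega)\qquad\text{for all integers }l\text{ with }0<l\pi/\Omega\le T/2. \tag{5.4}
$$

At $\lambda=\lambda_0$, the quotient $(K-1)/(\Omega^2-\xi^2)$ is a positive analytic function of $(\xi^2,\Omega^2)$ for $\xi\in\mathbb R$ and $0\le\Omega\le1$. Hence

$$
\frac{K^2}{K-1}=\frac{C_\Omega}{\Omega^2-\xi^2}+H_\Omega(\xi),\qquad H_0(\xi)=\frac6{\xi^2}-\frac{S^2}{1-S}.
$$

Here $C_\Omega$ is a constant, $H_\Omega(\xi)$ is jointly continuous, and $|H_\Omega(\xi)|\le C/(1+\xi^2)$.

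The function $E(t):=\frac1T\sum_{\xi\ne\pm\Omega}e^{i\xi t}/(\Omega^2-\xi^2)$ is even. It solves $E''+\Omega^2E=\delta_0-\frac2T\cos\Omega t$ on $\mathbb R/T\mathbb Z$. So on $[0,T]$,

$$
E(t)=\frac{T/2-t}{\Omega T}\sin\Omega t+E(0)\cos\Omega t.
$$

It contributes equally to both sides of (5.4).

Let $\widetilde H$ be the step function equal to $H_\Omega(\xi)$ on $[\xi-\pi/T,\xi+\pi/T)$ for each $\xi\in\Xi$. Then

$$
S(\pi t/T)\cdot\frac1T\sum_{\xi\in\Xi}H_\Omega(\xi)e^{i\xi t}=\frac1{2\pi}\int_{\mathbb R}\widetilde H(\xi)e^{i\xi t}\,d\xi,
$$

and $\widetilde H\to H_0$ in $L^1$ as $\Omega\to0$ and $T\to\infty$. At $t=0$ the normalized sum therefore tends to $\frac1\pi\int_0^\infty H_0$. By the Riemann–Lebesgue lemma, it tends to zero uniformly for $\pi/\Omega\le t\le T/2$.

For $0<\xi\le2$, Taylor's inequalities give

$$
6(1-S)\ge\xi^2-\frac{\xi^4}{20}\ge\xi^2-\frac{\xi^4}3+\frac{2\xi^6}{45}\ge\sin^2\xi,
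$$

so $H_0\ge0$ there. For $\xi\ge2$ we have $S\le1/2$ and $S^2\le\xi^{-2}$, so $H_0\ge4/\xi^2$. Thus

$$
\frac1\pi\int_0^\infty H_0\ge\frac2\pi>\frac12.
$$

Also $\lambda_0\to1$ as $\Omega\to0$. Fix $\Omega_*$ small, and then take $T$ so large that $c_T$ and the two terms $H_\Omega(\pm\Omega)/T$ are negligible. This proves (5.4).

*Step 3: the influence function.* Fix $T$ and $\Omega$, and let $\ell\to0$. For $|t|\le1/2$, differentiating (5.2) twice gives

$$
y''(t)=\frac{\lambda^2}4\big(v(t+2)-2v(t)+v(t-2)\big)=-\lambda^2A\sin^2\Omega\,\cos\Omega t+O(1/\ell).
$$

Since $A\ell\to\infty$, we have $-CA\le y''<0$ there. So $y$ is positive and strictly decreasing on $[0,1/2]$. Since $A\ell^2\to0$, (5.3) gives

$$
y(\ell)=A+\eta_0(0)-\lambda_0/2+o(1).
$$

Suppose that $|y(t)|\ge y(\ell)$ for some $t\in[1/2,T/2]$. By (5.3), $t$ is then within $o(1)$ of a point $l\pi/\Omega$ with $l\ge1$. This contradicts (5.4). Hence $|y(t)|<y(\ell)$ for $\ell<t\le T/2$.

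Define

$$
\psi:=\psi(0)\ \text{ on }[0,y(\ell)],\qquad \psi(y(t)):=\psi(0)\Big(1-\frac{\beta(t)}{y(t)}\Big)\ \text{ for }0\le t\le\ell.
$$

Then (5.1) holds. The function $\psi$ is positive, because $\beta/y=O(1/(A\ell))$. It is nonincreasing, because $\beta'/\beta\le-4t/\ell^2$ while $y'/y\ge-Ct$. It is $C^1$, because $\beta$ and $y$ are $C^1$ functions of $t^2$, with $dy/d(t^2)<0$ and $\beta'(\ell)=0$.

Extend $\psi$ beyond $y(0)$ as a positive nonincreasing $C^1$ function that is $O(e^{-2s})$. We have found a glider, and Lemma 2.1(i) applies. $\square$

### 5.2 Proof of Theorem 1.4

It suffices to find a hyperbolic glider with $c>0$ for (2.2), for any $g>0$. The case $g=1$ then gives (a), and Lemma 2.1(ii) gives (b). After rescaling $t$ and $x$, we have $F\in C^1$ and

$$
F'(y)=1-2|y|+o(|y|)\qquad\text{as }y\to0.
$$

*Step 1: a $2:3$ resonance.* Set

$$
\sigma=\frac\theta\omega,\qquad \tau=\frac{4\pi-\theta}\omega,\qquad y(t)=Y(\omega t),
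$$

with $Y$ being $2\pi$-periodic. Then (2.3) reads $Y=\mathcal KF(Y)$, where $\mathcal K$ has the real Fourier multipliers

$$
K_0=-\kappa,\qquad K_k=\frac{2\sin k\theta}{k\omega}\quad(k\ne0).
$$

The operator $\mathcal K$ is compact on continuous functions and norm-continuous in $(\theta,\omega)$.

Let $\theta_0\in(\pi,3\pi/2)$ satisfy $\cos\theta_0=-1/4$, and put $\omega_0:=\sin2\theta_0=\sqrt{15}/8$. At $(\theta_0,\omega_0)$ we have $\tau>\sigma$ and $K_2=K_3=1$. Furthermore $K_0,K_1,K_4<0$, and $|K_k|<1$ for $k\ge5$.

The gradient of $K_k$ at this point is $\omega_0^{-1}(2\cos k\theta_0,-1)$ for $k=2,3$. Since $\cos2\theta_0=-7/8$ and $\cos3\theta_0=11/16$, the pair $(K_2,K_3)$ is a system of local coordinates for $(\theta,\omega)$.

*Step 2: some integrals.* Let $U(s):=\cos2s+\cos3s=2\cos\frac{5s}2\cos\frac s2$. On $(0,\pi)$ it changes sign exactly at $\pi/5$ and $3\pi/5$. So the numbers $b_k:=\langle\operatorname{sign}(U)\cos ks\rangle$ are

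$$
b_0=\frac15,\qquad b_k=\frac2{\pi k}\Big(\sin\frac{k\pi}5-\sin\frac{3k\pi}5\Big)\quad(k\ne0).
$$

Put $m_k:=\langle|U|\cos ks\rangle=\frac12(b_{k+2}+b_{k-2}+b_{k+3}+b_{k-3})$. With $\mathsf p:=\sin\frac{2\pi}5+\sin\frac\pi5$ and $\mathsf q:=\sin\frac{2\pi}5-\sin\frac\pi5$, we obtain:

| $k$ | $0$ | $1$ | $4$ | $5$ | $6$ |
|---|---|---|---|---|---|
| $\frac\pi2m_k$ | $\frac56\mathsf p$ | $\frac5{12}\mathsf p-\frac58\mathsf q$ | $\frac5{28}\mathsf p-\frac5{12}\mathsf q$ | $\frac{95}{336}\mathsf p$ | $\frac5{48}\mathsf p-\frac5{72}\mathsf q$ |
| to three decimals | $1.282$ | $0.414$ | $0.123$ | $0.435$ | $0.135$ |

In the same way,

$$
\langle U|U|\rangle=m_2+m_3=\frac15-\frac{25\,\mathsf q}{12\pi}\approx-0.041<0. \tag{5.5}
$$

*Step 3: the glider.* Let $E$ be spanned by $\cos ks$ and $\sin ks$ for $k=2,3$, and let $\Pi$ be the orthogonal projection onto $E^\perp$. We seek $Y=\epsilon(U+W)$, with $W\in E^\perp$ even and continuous. Put

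$$
\mathcal N:=\epsilon^{-2}(Y-F(Y)),\qquad n_k:=2\langle\mathcal N\cos ks\rangle.
$$

Then $\mathcal N=(U+W)|U+W|+o(1)$ as $\epsilon\to0$, for bounded $W$. Near $(\theta_0,\omega_0)$, the operator $I-\mathcal K$ is invertible on $E^\perp$. The equation $Y=\mathcal KF(Y)$ is therefore equivalent to

$$
W=-\epsilon(I-\mathcal K)^{-1}\mathcal K\,\Pi\mathcal N,\qquad K_k=\frac1{1-\epsilon n_k}\quad(k=2,3).
$$

For small $\epsilon>0$, the right-hand sides define a continuous compact self-map of a small closed ball around $(W,K_2,K_3)=(0,1,1)$. Schauder's theorem gives a solution. It satisfies $W=O(\epsilon)$ and $(\theta,\omega)\to(\theta_0,\omega_0)$.

By (2.4) and (5.5),

$$
(1+\kappa)c=-\epsilon^2\langle\mathcal N\rangle>0
$$

for small $\epsilon$. We thus have a glider $\bar x$ of period $P=2\pi/\omega=(\sigma+\tau)/2$.

*Step 4: hyperbolicity.* Put $a(t):=F'(y(t))=1-\epsilon(2|U(\omega t)|+o(1))$, which is positive. A Floquet multiplier $\mu$ corresponds to a nonzero velocity perturbation $w$ with $w(t+P)=\mu w(t)$ and

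$$
\frac{w(t)}{a(t)}=-\int_\sigma^\tau w(t-u)\,du. \tag{5.6}
$$

The function $w_0:=\ddot{\bar x}$ is such a solution with $\mu=1$.

Let $|\mu|=1$. Then $w$ is a sum of exponentials $e^{i\xi t}$ with $e^{i\xi P}=\mu$. The midpoint of $[\sigma,\tau]$ is $P$, so the right-hand side of (5.6) multiplies each exponential by $\bar\mu$ times a real number. Pairing (5.6) with $w$ gives $0<\langle|w|^2/a\rangle\in\bar\mu\,\mathbb R$. Hence $\mu=\pm1$.

For $\mu=-1$, the right-hand side has the multipliers $4\sin(l\theta/2)/(l\omega)$ with $l$ odd. We have $\sin(\theta_0/2)=\sqrt{10}/4$, and $\sin(l\theta/2)/\sin(\theta/2)$ is a polynomial in $\cos\theta$ with integer coefficients. So at $(\theta_0,\omega_0)$ these multipliers lie in $\sqrt6\,\mathbb Q$ and differ from $1$. They tend to zero as $|l|\to\infty$, and thus stay uniformly away from $1$ for nearby parameters. Since $a=1+O(\epsilon)$, it follows that $w=0$.

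For $\mu=1$, equation (5.6) reads $(\mathcal K-I)w=\epsilon(2|U|+o(1))w$ in the variable $s=\omega t$. In particular $\|\Pi w\|_2=O(\epsilon)\|w\|_2$. Moreover,

$$
\frac{K_k-1}\epsilon\to m_0+m_{2k}+m_1+m_5\qquad(k=2,3).
$$

Projecting onto $E$ and dividing by $\epsilon$, we obtain a limiting system. Its cosine and sine blocks are, with $m_\pm:=m_1\pm m_5$,

$$
\begin{pmatrix}m_0+m_4-m_+&2m_+\\2m_+&m_0+m_6-m_+\end{pmatrix},\qquad
\begin{pmatrix}m_0-3m_4-m_+&2m_-\\2m_-&m_0-3m_6-m_+\end{pmatrix}.
$$

By the table, the first has negative determinant and the second is nonzero. The limiting kernel therefore has dimension at most one. Two orthonormal solutions of (5.6) along a sequence $\epsilon\to0$ would converge, after extraction, to two orthonormal elements of this kernel. So for small $\epsilon$ the eigenspace of $\mu=1$ is spanned by $w_0$.

Finally, a generalized eigenfunction would have the form $w=tw_0+q$ with $q$ periodic. Inserting it into (5.6) gives

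$$
\frac qa-\mathcal Kq=\int_\sigma^\tau u\,w_0(t-u)\,du.
$$

Pair this with $w_0$. The left-hand side gives zero, since $\mathcal K$ is symmetric. The function $C(u):=\langle w_0\,w_0(\cdot-u)\rangle$ satisfies $C(2P-u)=C(u)$, so the right-hand side gives

$$
\int_\sigma^\tau uC(u)\,du=P\int_\sigma^\tau C(u)\,du=-P\langle w_0^2/a\rangle\ne0.
$$

Hence the multiplier $1$ is algebraically simple, and the glider is hyperbolic. $\square$

## Appendix A

We use the following form of the Lyapunov–Perron argument.

**Lemma A.1.** *Let $\Lambda$ be a compact linear operator on a Banach space $\mathcal X$, with no spectrum on the circle of radius $\varrho>0$. There is $\eta>0$ with the following property. Let $\delta>0$, and let $B_k$ be the closed ball of radius $\delta\varrho^k$ about the origin. Suppose that the maps $G_k:B_0\times\dots\times B_k\to\mathcal X$ are continuous and $\|G_k\|\le\eta\delta\varrho^k$. Then there are $w_k\in B_k$ with*

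$$
w_{k+1}=\Lambda w_k+G_k(w_0,\dots,w_k)\qquad\text{for all }k\ge0.
$$

*Proof.* Dividing $w_k$ by $\varrho^k$, we may assume $\varrho=1$. Extend $G_k$ to all arguments by radial retraction onto the balls. Split $\mathcal X=\mathcal X^s\oplus\mathcal X^u$ into the stable and unstable subspaces of $\Lambda$; the latter is finite-dimensional.

For $w_0\in\mathcal X^u$, run the recursion. The map

$$
w_0\mapsto-\sum_{j\ge0}\Lambda_u^{-j-1}G_j^u
$$

is continuous and bounded on $\mathcal X^u$. By Brouwer's theorem it has a fixed point. For that choice of $w_0$,

$$
w_k=\sum_{j<k}\Lambda_s^{k-1-j}G_j^s-\sum_{j\ge k}\Lambda_u^{k-1-j}G_j^u,
$$

so $\|w_k\|\le C\eta\delta$. If $C\eta\le1$, the retractions are inactive. $\square$

*Proof of Lemma 2.1.* Replacing $P$ by a multiple, we may assume $P>\tau$. The linearized period maps below are then compact. We use the standard differentiability of solution maps and return maps of delay equations with $C^1$ right-hand side [5].

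(i) Adjoin to (2.1) the equation $\dot x_N=0$. Let $\Phi$ be the time-$P$ map of this system, followed by subtraction of $J$ from the first $N-1$ components. It fixes the history formed by the glider and $x_N\equiv-R$. Its derivative $\Lambda$ there is compact and independent of $R$. Choose $\varrho\in(e^{-J},1)$ so that $\Lambda$ has no spectrum on the circle of radius $\varrho$.

Near this solution, the interactions with agent $N$ during the $k$-th period are $O(e^{-R-kJ})$. Let $w_k$ be the deviation of a solution of (1.1) from it at time $kP$. Then

$$
w_{k+1}=\Lambda w_k+G_k(w_k),\qquad \|G_k(w_k)\|\le o(\|w_k\|)+Ce^{-R}\varrho^k.
$$

Choose $\delta$ small and then $R$ large. Lemma A.1 gives a solution with $w_k\to0$. For it, $d_x(t)/t\to J/P$.

(ii) We keep the first $N-1$ agents synchronized. Let $\bar\varphi\in C([-\tau,0])/\mathbb R$ be the initial history of the glider. Let $\mathcal X$ be the spectral complement of the eigenvector for the multiplier $1$.

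The return map of (2.2) to the section $\bar\varphi+\mathcal X$, with return time near $P$, is differentiable at $\bar\varphi$. Its derivative $\Lambda$ is compact and has no spectrum on the unit circle. If a forcing bounded by a small $\epsilon$ is added to (2.2), the return remains transversal, and the return point changes by $O(\epsilon)$.

Given $w_0,\dots,w_k\in\mathcal X$ of norm at most $\delta$, we solve (1.1) for $k+1$ laps, each ending at the return to the section. In lap $j$ the group starts from the history $\bar\varphi+w_j$, translated so that its current position is the one reached in lap $j-1$. Agent $N$ keeps its history from lap $j-1$. In lap $0$ the group is at $0$ and $x_N\equiv-R$.

Let $\delta$ be small and $R$ large. By induction, the group advances by at least $J/2$ in each lap, while agent $N$ moves by at most $J/4$. Their distances therefore stay above $R-C$, and the forcing is at most $\epsilon:=\sup_{s\ge R-C}|f(s)|$.

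Write the return point of lap $k$ as $\bar\varphi+\Lambda w_k+G_k(w_0,\dots,w_k)$. Then $G_k$ is continuous and $\|G_k\|\le o(\delta)+O(\epsilon)$. Choose $\delta$ small and then $R$ large, and apply Lemma A.1 with $\varrho=1$. For the resulting sequence the laps fit together into a solution of (1.1). Its diameter gains at least $J/4$ per lap, so it is a runaway. $\square$
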